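\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{obs}[thm]{Observation}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\widetilde O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of backtracking: sharp thresholds for\\ DeepWalk and node2vec at bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

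\begin{document}
\maketitle

\begin{abstract}
DeepWalk and node2vec count how often two nodes of a network occur within a window of a random walk. In their matrix factorization form, they embed the nodes using the leading eigenvectors of the entrywise logarithm of the normalized counts. Existing guarantees for community detection with these embeddings need large degrees. They suggest that walks which do not backtrack are better on sparse networks, but do not show that backtracking walks fail.

We find sharp thresholds for these embeddings in the stochastic block model with bounded average degree $d$ and normalized second eigenvalue $\theta$, for windows of length $o(\log n/\log\log n)$. Non-backtracking node2vec in three dimensions detects communities whenever $d\theta^2>1$. This is the Kesten--Stigum threshold, which no algorithm can improve for two symmetric communities. In two dimensions its threshold is $d\theta^3=1$. For DeepWalk, and for every fixed positive backtracking weight, the threshold is $d\theta^4=1$ in every fixed dimension of at least two. Below it, all communities have asymptotically the same cloud of embedded points. We also determine which window lengths succeed: the transitions occur at explicit multiples of $\log\log n$.
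\end{abstract}

\section{Introduction}

Large networks are usually sparse, and a common first step in analyzing one is to represent its nodes as points in a low-dimensional space. DeepWalk~\cite{PAS} and node2vec~\cite{GL} do so by running random walks and recording which pairs of nodes occur within a short window. DeepWalk uses the simple random walk, while node2vec gives a separate weight $\alpha$ to the step that backtracks. Following Levy and Goldberg~\cite{LG} and Qiu et al.~\cite{Qiu}, both are studied, and often implemented, as low-rank factorizations of a matrix $M$ of logarithms of normalized co-occurrence counts.

Barot, Bhamidi and Dhara~\cite{BBD} asked how sparsity, window length and backtracking together decide whether this factorization finds the communities of a stochastic block model (SBM). Their sufficient condition is weaker for nearly non-backtracking walks than for DeepWalk. They compared this with the success of non-backtracking spectral methods at bounded degree~\cite{Krz,BLM}. Their argument needs polynomially growing degrees, however, and their evidence for failure is that $M$ is far from its noiseless version, which does not determine its eigenvectors. This leaves the following question.
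\begin{quote}
\emph{When the average degree is bounded, for which signal strengths and windows do these embeddings carry information about the communities? Are there models on which node2vec succeeds and DeepWalk provably fails?}
\end{quote}
Let $d$ be the average degree, $d\theta$ the modulus of the second eigenvalue of the model, and $t$ the window length (see Section~\ref{sec:setup}). For $t=o(\log n/\log\log n)$ we prove the following.
\begin{enumerate}
\item[(R1)] If $d\theta^4>1$, DeepWalk detects communities when $t/\log\log n$ lies in an explicit interval, and fails on both sides of it. If $d\theta^4<1$, it fails for every window and every fixed dimension. The same holds for every fixed $\alpha>0$ (Theorem~\ref{thm:dw}).
\item[(R2)] If $d\theta^2>1$, node2vec with $\alpha=0$ detects communities in dimension three once $t/\log\log n$ exceeds $2/\log(d\theta^2)$. It fails for shorter windows (Theorem~\ref{thm:nb}).
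\item[(R3)] In dimension two, the threshold of node2vec with $\alpha=0$ is $d\theta^3=1$ (Corollary~\ref{cor:nb}).
\end{enumerate}
For two symmetric communities, $d\theta^2=1$ is the information-theoretic threshold~\cite{MNS15,Mas,MNS18}. Thus non-backtracking node2vec has the optimal threshold, and DeepWalk does not.

To our knowledge, all earlier guarantees for these embeddings assume large degrees. The results of~\cite{BBD} and of Zhang and Tang~\cite{ZT} concern polynomial degrees. Davison, Morgan and Ward~\cite{DMW} treat minimizers of the skip-gram loss at degrees $\gg\log n$, and Harker and Bhaskara~\cite{HB} study gradient descent. Kojaku, Radicchi, Ahn and Fortunato~\cite{KRAF} derive the Kesten--Stigum threshold by linearizing the logarithm. Their derivation assumes large degree and windows at least as long as the diameter, and they leave the sparser case open. Rappaport, Gamage and Aeron~\cite{RGA} observed the benefit of non-backtracking walks in experiments.

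The closest work at bounded degree concerns unweighted matrices. Massouli\'e~\cite{Mas} reached the Kesten--Stigum threshold with counts of self-avoiding paths of length $c\log n$. Abbe, Boix, Ralli and Sandon~\cite{ABRS} and Stephan and Massouli\'e~\cite{SM} did so with graph powers and distance matrices, and~\cite{ABRS} remarks that length $\omega(\log\log n)$ suffices. We use the expansion of~\cite{Mas} and the treatment of short cycles in~\cite{SM}. Our matrix $M$ is a multiple of such an unweighted matrix up to entrywise factors $1+o(1)$. Those factors are responsible for the differences among the three thresholds.

\paragraph*{Organization.}
Section~\ref{sec:setup} defines the model and the algorithms, and Section~\ref{sec:main} states the results. Section~\ref{sec:paths} proves the path counting estimates. Section~\ref{sec:M} turns them into criteria for success and failure, which are applied to DeepWalk in Section~\ref{sec:dw} and to node2vec in Section~\ref{sec:nb}.

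\section{Problem Setup}\label{sec:setup}

\paragraph*{Notation.}
For a matrix $H$, we write $H_{i\star}$ for its $i$th row, $|H|$ for the sum of its entries and $\|H\|$ for its operator norm. The length of a walk $\gamma$ is $|\gamma|$. A vector $x\in\R^n$ is \emph{flat} if $\max_i|x_i|\le n^{-1/2}$. Put
\[
\|H\|_\flat=\sup_{x\text{ flat}}\|Hx\|,\qquad \|y\|_*=\sup_{x\text{ flat}}\ip xy=n^{-1/2}\sum_i|y_i|.
\]
The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, and $c$ is a positive constant that may change between appearances. With high probability (whp) means with probability $1-o(1)$.

\subsection{Stochastic Block Model}
Fix $K\ge2$, a positive probability vector $\pi$ on $[K]$, and a symmetric $K\times K$ matrix $B_0$ with positive entries. The labels $g(1),\dots,g(n)$ are independent with law $\pi$. Given the labels, each pair $i\ne j$ is independently an edge of $G$ with probability $P_{ij}=(B_0)_{g(i)g(j)}/n$. The same formula defines the diagonal of $P$. Let $A$ be the adjacency matrix. We make the usual assumption that degrees alone do not reveal the labels.

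\begin{assumption}\label{ass:deg}
There is $d>1$ such that $\sum_s(B_0)_{rs}\pi_s=d$ for every $r$.
\end{assumption}

Then $\Pi_{rs}=(B_0)_{rs}\pi_s/d$ is a reversible Markov kernel. Let $d=\mu_1>|\mu_2|\ge\dots\ge|\mu_K|$ be the eigenvalues of $d\Pi$, with eigenfunctions $\zeta_1\equiv1,\zeta_2,\dots,\zeta_K$ orthonormal in $L^2(\pi)$. We assume $\mu_2\neq0$ and set
\[
\mu=|\mu_2|,\qquad \theta=\mu/d,\qquad \cK=\{k:\mu_k^2>d\},\qquad \psi_k=n^{-1/2}\big(\zeta_k(g(i))\big)_{i\in[n]} .
\]
In this notation $P=\sum_k\mu_k\psi_k\psi_k^T$.

\subsection{DeepWalk and node2vec}
We use the formulation of~\cite[Section~2.2]{BBD}. A walk starts from a uniform directed edge. At each step, the previous vertex has weight $\alpha$ and every other neighbor has weight $1$. DeepWalk is the case $\alpha=1$. Given its first step, the walk follows $\gamma=(i_0,\dots,i_s)$ with probability
\[
p(\gamma)=\prod_{k=1}^{s-1}\frac{\alpha^{\ind\{i_{k+1}=i_{k-1}\}}}{\deg i_k-1+\alpha}.
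\]
Sparse graphs have leaves, so $\alpha=0$ needs a convention. A walk that reaches a leaf turns back, and its sentence is cut there, so that pairs straddling the reversal are not counted. Accordingly, when $\alpha=0$ we set $p(\gamma)=0$ for every $\gamma$ that backtracks.

Let the window be $[t_L,t]$, and let each walk have $l_0>t$ vertices. As the number of walks tends to infinity, the co-occurrence counts become proportional to the symmetric matrix
\[
C_{ij}=\sum_{s=t_L}^{t}\omega_s\sum_{\gamma:i\to j,\ |\gamma|=s}p(\gamma),\qquad \omega_s=\frac{l_0-s}{\sum_{s'=t_L}^t(l_0-s')}\in[t^{-2},1],
\]
where the inner sum is over walks in $G$. Put $\omega_s=0$ outside the window. With $b$ negative samples, the \emph{$M$-matrix} is
\[
M_{ij}=\log\frac{C_{ij}\,|C|}{b\,|C_{i\star}|\,|C_{j\star}|}\quad\text{if }C_{ij}>0,\qquad M_{ij}=0\quad\text{otherwise}.
\]

\begin{assumption}\label{ass:t}
The numbers $\alpha\ge0$ and $b>0$ are fixed, $1\le t_L\le t$, and $2\le t=o(\log n/\log\log n)$.
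\end{assumption}

Both assumptions are in force throughout. Passing to a subsequence, we may suppose that
\[
t/\log\log n\to\tau\in[0,\infty].
\]
Whp all degrees are at most $\log n$, so every ball of radius $O(t)$ has $n^{o(1)}$ vertices. In particular $M$ has $n^{1+o(1)}$ nonzero entries. We write $\ell=t+\log\log n$, and $\tO(x)$ for a quantity bounded by $\ell^{O(1)}x$.

\subsection{Spectral recovery using the \texorpdfstring{$M$}{M}-matrix}
Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $M$, with eigenvalues ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. For a fixed dimension $D$, let $V=(v_1,\dots,v_D)$. Node $i$ is embedded at $\sqrt n\,V_{i\star}\in\R^D$.

At bounded degree a positive fraction of the nodes is isolated, so the aim is to do better than guessing. A \emph{contrast} is a function $\xi:[K]\to[-1,1]$ with $\sum_r\pi_r\xi(r)=0$. We abbreviate $\xi(g(i))$ to $\xi_i$.

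\begin{defn}
The embedding is \emph{blind} if
\begin{equation}\label{eq:sep}
\sup_{\xi,f}\ \frac1n\sum_i\xi_i\,f(\sqrt n\,V_{i\star})
\end{equation}
tends to zero in probability, where the supremum is over contrasts $\xi$ and $1$-Lipschitz functions $f:\R^D\to[-1,1]$. It \emph{detects} if \eqref{eq:sep} is at least $c$ whp. A unit vector $v$ is \emph{informative} if $\max_\xi n^{-1/2}\sum_i\xi_iv(i)\ge c$ whp.
\end{defn}

Blindness says that the empirical distributions of the embedded communities merge. It rules out every Lipschitz classifier, even one chosen with knowledge of the labels.

An informative column gives detection. Indeed, let $f(x)=\max(-1,\min(1,cx/2))$. Since $|x-2f(x)/c|\le cx^2/2$, we get $n^{-1}\sum_i\xi_if(\sqrt n\,v(i))\ge c^2/4$. Putting $i$ in the first of two classes with probability $(1+f(\sqrt n\,v(i)))/2$ then gives a partition correlated with the communities. This kind of rounding, used for example in~\cite{SM}, takes the place of $K$-means here.

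\section{Main results}\label{sec:main}
The critical window lengths are expressed through
\[
\tau_0=\frac{2}{\log(d\theta^2)}\quad(\tau_0=\infty\text{ if }d\theta^2\le1),\qquad\qquad \tau_1=\frac1{\log(1/\theta)}.
\]

\subsection{Results for DeepWalk}

\begin{thm}\label{thm:dw}
Let $\alpha>0$.
\begin{enumerate}[(a)]
\item If $\tau_0<\tau<\tau_1$, then $v_2$ is informative.
\item If $\tau<\tau_0$ or $\tau>\tau_1$, then the embedding is blind for every fixed $D$.
\end{enumerate}
\end{thm}

Comparing $\tau_0$ with $\tau_1$ gives the threshold.

\begin{cor}
Let $\alpha>0$ and $D\ge2$. If $d\theta^4>1$, the embedding detects for a suitable window. If $d\theta^4<1$, it is blind for every sequence of windows satisfying Assumption~\ref{ass:t}.
\end{cor}

\subsection{Results for node2vec}

\begin{thm}\label{thm:nb}
Let $\alpha=0$.
\begin{enumerate}[(a)]
\item If $\tau>\tau_0$, then one of $v_2,v_3$ is informative. One can take $v_2$ if $\tau<2\tau_1$, and $v_3$ if $\tau>2\tau_1$.
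\item If $\tau<\tau_0$, then the embedding is blind for every fixed $D$.
\item If $\tau>2\tau_1$, then the embedding is blind for $D=2$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:nb}
Let $\alpha=0$. For $D\ge3$ and $t\gg\log\log n$, the embedding detects whenever $d\theta^2>1$. For $D=2$, it detects for a suitable window if $d\theta^3>1$, and is blind for every sequence of windows satisfying Assumption~\ref{ass:t} if $d\theta^3<1$.
\end{cor}

For example, take two equal communities with edge probabilities $5/n$ inside and $1/n$ across. Then $d\theta^2=4/3$, $d\theta^3=8/9$ and $d\theta^4=16/27$. Non-backtracking node2vec detects in dimension three but not two, and DeepWalk detects in no fixed dimension.

\begin{rem}[Where the exponents come from]
Let $L\sim\log n$. Up to lower-order factors, the top eigenvalue of $M$ is $Ld^t$ and the community eigenvalue is $L\mu^t$. The latter has three competitors.
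\begin{itemize}
\item Vertices of very high degree give many eigenvalues of size $L^2d^{t/2}$. They win when $\tau<\tau_0$.
\item Without backtracking, a typical co-occurrence probability is a product along one path, so its logarithm is a sum. This creates just one extra eigenvalue, of size $d^t/L$. It wins when $\tau>2\tau_1$.
\item With backtracking, the probability also contains a sum over the places where the walk backtracks. The logarithm of this sum has unbounded rank and gives many eigenvalues of size $d^t$. They win when $\tau>\tau_1$.
\end{itemize}
\end{rem}

\begin{rem}[Scope]
As in~\cite{BBD,ZT}, the results concern the truncated singular value decomposition of $M$, rather than stochastic gradient training. We do not treat longer windows, growing $D$, positive sequences $\alpha_n\to0$, or the boundary values of $\tau$ omitted above.
\end{rem}

\paragraph*{Proof outline.}
We show that the matrix of non-backtracking walk counts of length $s$ is of low rank up to an error $\tO(d^{s/2}\log n)$. The power of $\log n$ must be exact, since it determines $\tau_0$. On flat vectors the error improves to about $d^{s/2}\sqrt{\log n}$, which lets us discard the eigenvectors localized at high-degree vertices. For DeepWalk, we exhibit large eigenvalues by testing $M$ on the tips of long dangling trees, and prove blindness by resampling the label of one vertex. For node2vec, an exact identity reduces the logarithmic weights to unweighted counts.

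\section{Path counting}\label{sec:paths}
In Sections~\ref{sec:mom}--\ref{sec:low} we condition on labels for which every community size is within $n^{2/3}$ of its mean. This holds whp, and the row sums of $P$ are then $d+O(n^{-1/3})$.

\subsection{Bounding moments}\label{sec:mom}
A \emph{path} is a self-avoiding walk in the complete graph on $[n]$. For a path $\gamma$, put $X_\gamma=\prod_{e\in\gamma}A_e$ and $\bar X_\gamma=\prod_{e\in\gamma}(A_e-P_e)$. Summing over paths of length $s$ from $i$ to $j$, define
\[
(S_s)_{ij}=\sum_\gamma X_\gamma,\qquad \Delta_s[h]_{ij}=\sum_\gamma h(\gamma)\bar X_\gamma,\qquad \Delta_s=\Delta_s[1].
\]
Let $Z_s(i)$, $\bar Z_s(i)$ and $\hat Z_s(i)$ be the sums of $X_\gamma$, $\bar X_\gamma^2$ and $|\bar X_\gamma|$ over all paths of length $s$ from $i$.

The \emph{weight} of a sequence of paths is the product of $P_e$ over the distinct edges of their union. Its \emph{shape} is the sequence up to renaming vertices. The \emph{excess} of a connected graph is its number of edges minus its number of vertices plus one.

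\begin{obs}\label{obs:crude}
A bounded number of paths of length $O(t)$ can form only $t^{O(t)}=n^{o(1)}$ shapes. Hence the sequences whose union is connected and has excess at least $\chi$ have total weight at most $n^{1-\chi+o(1)}$. This remains true if every $P_e$ is doubled.
\end{obs}

For high moments we need a sharper count, which refines the encoding in~\cite{Mas}. A \emph{chain} from $i$ is a sequence of paths whose first path starts at $i$. We consider two kinds: either all paths start at $i$, or each starts where its predecessor ends.

\begin{lem}\label{lem:chain}
Let $m=O(t)$ and $k\le\frac12\log_2n$. Fix $i$, the kind of chain, and $k$ path lengths of at most $m$. For large $n$, the chains whose union has at most $e_0\le km$ edges have total weight at most $4\big(k(m+1)^2\big)^kd^{e_0}$.
\end{lem}
\begin{proof}
We count the shapes of excess $\chi$. Number the vertices in order of first appearance; there are at most $J=k(m+1)$ of them. The steps that discover a new vertex form a spanning tree. A \emph{run} is a maximal block of consecutive discovery steps within one path. A run that does not end its path is followed by the first traversal of a non-tree edge, because the path is self-avoiding. So there are at most $\chi$ such runs.

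For each path, record the starting vertex and length of the run that ends it, allowing an empty run. List the other runs in order by path, starting vertex and length, padding the list with empty runs to $\chi$ entries. Also list the non-tree edges. These data determine the union and the endpoints of every path. The edge sets of two paths with the same endpoints differ by an element of the cycle space, so each path has at most $2^\chi$ remaining possibilities. The number of shapes is therefore at most
\[
\big(J(m+1)\big)^k\big(J^42^k\big)^{\chi}.
\]
Summing over the tree from its leaves, each shape has total weight at most $2d^{e_0}(O(1)/n)^\chi$. Since $J^42^k=o(n)$, summing over $\chi$ costs at most another factor of two.
\end{proof}

\begin{cor}\label{cor:mom}
Let $s\le4t$ and $k\le\frac12\log_2n$.
\begin{enumerate}[(a)]
\item The $L^k$ norms of $Z_s(i)$, $\bar Z_s(i)$ and $2^{-s}\hat Z_s(i)$ are $O(kt^2d^s)$.
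\item For deterministic $|h|\le1$, we have $\E\|\Delta_s[h]\|\lesssim t^2d^{s/2}\log n$.
\item Whp, $\max_iZ_s(i)=\tO(d^s\log n)$ and $\|\Delta_s\|=\tO(d^{s/2}\log n)$ for all $s\le4t$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $\E|A_e-P_e|\le2P_e$ and $\E|A_e-P_e|^j\le P_e$ for $j\ge2$. So (a) follows from Lemma~\ref{lem:chain} with $e_0=ks$. For (b), take the largest admissible even $k$ and expand $\E\operatorname{tr}(\Delta_s[h]\Delta_s[h]^T)^{k/2}$. A chain contributes only if it uses each of its edges at least twice, so we may take $e_0=ks/2$. The choice of starting vertex costs $n^{1/k}=O(1)$ after taking $k$th roots. Part (c) follows from Markov's inequality, using the same $k$ in (a).
\end{proof}

\subsection{A better bound on flat vectors}

\begin{prop}\label{prop:flat}
If $\tau<\infty$, then whp $\|\Delta_s\|_\flat\le(\log n)^{1/2+o(1)}d^{s/2}$ for all $s\le2t$.
\end{prop}
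\begin{proof}
Here $\ell\asymp\log\log n$. Put $r=\lceil\sqrt\ell\,\rceil$. For flat $x$ and $s\ge1$, let $y_s(u,u')$ be the part of $(\Delta_sx)_u$ coming from paths with first step $(u,u')$. Define
\[
q_s=\sup_{x\text{ flat}}\Big(\sum_u(\Delta_sx)_u^2+\sum_{u,u'}y_s(u,u')^2\Big).
\]
The terms with a given $u$ sum to at most $2\hat Z_s(u)^2/n$. Hence $\E q_s\le(\log n)^{o(1)}$ for $s\le r$. Corollary~\ref{cor:mom}(a) with $k=\lceil\ell^2\rceil$ gives $\mathbb P(\bar Z_m(u)>\ell^5d^m)\le e^{-\ell^2}$. By H\"older's inequality, for $m,s\le2t$,
\begin{equation}\label{eq:trunc}
\E\Big[\bar Z_m(u)\hat Z_s(u)^2\,\ind\{\bar Z_m(u)>\ell^5d^m\}\Big]\le e^{O(\ell)-\ell^2/2}.
\end{equation}

Let $s>r$. Expand both sums in $q_s$ over pairs of paths with a common starting point, and let $m$ be the number of initial steps that the two paths share. The first sum contains all pairs, and the second those with $m\ge1$. By Observation~\ref{obs:crude}, configurations whose union contains a cycle have expected total absolute contribution $n^{-1+o(1)}$, uniformly in $x$. We may add or remove them.

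\emph{Pairs with $m\ge r$.} Let $u$ be the vertex reached after $r$ steps, and let $\gamma'$ be the shared initial segment, read from $u$. Each continuation must avoid $\gamma'\setminus\{u\}$. Up to configurations with a cycle, it need only avoid the first step $(u,u')$ of $\gamma'$. The contribution is then
\[
\sum_{\gamma'=(u,u',\dots)}\bar X_{\gamma'}^2\big((\Delta_{s-r}x)_u-y_{s-r}(u,u')\big)^2
\le2\sum_u\bar Z_r(u)\Big((\Delta_{s-r}x)_u^2+\sum_{u'}y_{s-r}(u,u')^2\Big).
\]
By \eqref{eq:trunc}, its supremum over $x$ has mean at most $2\ell^5d^r\,\E q_{s-r}+o(1)$.

\emph{Pairs with a given $m<r$.} If the union is a tree, it consists of a path $\gamma$ of length $2(s-m)$ and an otherwise disjoint path $\gamma'$ of length $m$ from the midpoint of $\gamma$. If $\gamma$ has endpoints $i,j$, the summand is $x_ix_j\bar X_\gamma\bar X_{\gamma'}^2$.

Color each vertex red independently with probability $1/\ell$. Keep a configuration if $\gamma$ has no red vertex and all the other vertices of $\gamma'$ are red. Each configuration is kept with the same probability $p_*\gtrsim\ell^{-m}$. So the contribution equals $p_*^{-1}$ times the average over colorings of $\ip x{\Delta_{2(s-m)}[h]x}$, where $h(\gamma)$ is the sum of $\bar X_{\gamma'}^2$ over the kept configurations.

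Now $h$ depends only on the coloring and the edges with a red endpoint, and it vanishes on paths that use such edges. Also, $h(\gamma)$ is at most the value of $\bar Z_m$ at the midpoint. By \eqref{eq:trunc}, we may truncate $h$ at $\ell^5d^m$ at a cost of $o(1)$. Conditioning on $h$ and applying Corollary~\ref{cor:mom}(b), the supremum over $x$ has mean at most
\[
O\big(\ell^m\cdot\ell^5d^m\cdot t^2d^{s-m}\log n\big)\le(\log n)^{1+o(1)}d^s.
\]

Altogether, $\E q_s\le4\ell^5d^r\,\E q_{s-r}+(\log n)^{1+o(1)}d^s$. Iterating $O(\sqrt\ell)$ times costs a factor $\ell^{O(\sqrt\ell)}=(\log n)^{o(1)}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Low-rank structure of walk counts}\label{sec:low}
By Observation~\ref{obs:crude}, whp each ball of radius $10t$ contains at most one cycle, and only $n^{o(1)}$ such balls contain any. For $s\le2t$, call $(i,j)$ \emph{$s$-cyclic} if $\dist(i,\mathcal C)+\dist(j,\mathcal C)\le s$ for some cycle $\mathcal C$ of length at most $4t$. If $(i,j)$ is not $s$-cyclic, then at most one non-backtracking walk of length at most $s$ joins $i$ to $j$, and that walk is a path. In any case there are at most two non-backtracking walks of each length $s\le2t$ between two vertices.

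We argue as in~\cite{SM}. Let $B_r(\mathcal C)$ be the set of vertices within distance $r$ of $\mathcal C$. The indicator matrix of the $s$-cyclic pairs is entrywise at most $\sum_{\mathcal C}\sum_{r\le s}\ind_{B_r(\mathcal C)}\ind_{B_{s-r}(\mathcal C)}^T$, and different cycles give disjoint blocks. By Corollary~\ref{cor:mom}(c),
\begin{equation}\label{eq:cyc}
\text{this indicator matrix has norm $\tO(d^{s/2}\log n)$ and $n^{o(1)}$ nonzero entries.}
\end{equation}

Let $A^{(s)}_{ij}$ count the non-backtracking walks of length $s$ from $i$ to $j$. For $k\in\cK$, put
\[
\phi_k=\mu_k^{-2t}S_{2t}\psi_k .
\]

\begin{prop}\label{prop:low}
Whp, for all $0\le s\le2t$,
\[
A^{(s)}=\sum_{k\in\cK}\mu_k^s\phi_k\phi_k^T+R_s,\qquad \|R_s\|=\tO(d^{s/2}\log n).
\]
If $\tau<\infty$, then also $\|R_s\|_\flat\le(\log n)^{1/2+o(1)}d^{s/2}$.
\end{prop}
\begin{proof}
By \eqref{eq:cyc} we may replace $A^{(s)}$ by $S_s$. Write $\approx$ for equality up to $n^{-1/3+o(1)}$ in norm. All factors below have norm $n^{o(1)}$. Telescoping $X_\gamma-\bar X_\gamma$ gives the expansion of~\cite{Mas},
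\begin{equation}\label{eq:mas}
S_s=\Delta_s+\sum_{a+a'=s-1}\Delta_aPS_{a'}-\Gamma_s,
\end{equation}
where $\Gamma_s$ collects the terms of the products in which the two paths intersect. The squared Frobenius norm of $\Gamma_s$ is a sum over four paths with connected union, with coefficients $O(n^{-2})$. Its mean is at most $n^{-1+o(1)}$ by Observation~\ref{obs:crude}, so whp $\Gamma_s\approx0$.

Let $z_{k,a}=\Delta_a\psi_k$. The variables $\bar X_\gamma$ with different edge sets are orthogonal. Thus $\E\|z_{k,a}\|^2\lesssim d^a$, and $\E\ip{\psi_{k'}}{z_{k,a}}^2\lesssim d^a/n$ for $a\ge1$. So whp, for all $k$ and $a\le2t$,
\[
\|z_{k,a}\|\le\ell d^{a/2},\qquad Pz_{k,a}\approx\ind\{a=0\}\mu_k\psi_k .
\]
Applying the transpose of \eqref{eq:mas} to $\psi_k$ gives $S_s\psi_k\approx z_{k,s}+\mu_kS_{s-1}\psi_k$. Hence $S_s\psi_k\approx\sum_{a\le s}\mu_k^{s-a}z_{k,a}$. Substituting this in \eqref{eq:mas} yields
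\[
S_s\approx\Delta_s+\sum_{k=1}^K\ \sum_{a+a'<s}\mu_k^{s-a-a'}z_{k,a}z_{k,a'}^T .
\]
The summand indexed by $(k,a,a')$ has norm at most $\ell^2d^{s/2}(|\mu_k|/\sqrt d)^{s-a-a'}$. For $k\notin\cK$, the inner sum is therefore $\tO(d^{s/2})$. For $k\in\cK$, extending it to all $a,a'\le2t$ changes it by $\tO(d^{s/2})$, and the extended sum is $\approx\mu_k^s\phi_k\phi_k^T$. Now apply Corollary~\ref{cor:mom}(c) and Proposition~\ref{prop:flat}.
\end{proof}

\subsection{Concentration of local counts}
We now stop conditioning on the labels. Let $\cT$ be a Galton--Watson tree with Poisson$(d)$ offspring and root $o$. Give $o$ a label with law $\pi$, and propagate labels along the edges by $\Pi$.

A \emph{local function} is a function of the labelled ball of radius $O(t)$ about a vertex that is bounded by $n^{o(1)}$ when the degrees there are at most $\log n$. We set it to zero otherwise. Whp this truncation has no effect on $G$, and it changes the expectations on $\cT$ used below by $n^{-\omega(1)}$. The following lemma is standard (compare~\cite{Mas,BLM}) and is proved in Appendix~\ref{app}.

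\begin{lem}\label{lem:local}
\begin{enumerate}[(a)]
\item For a local function $F$, we have $|n^{-1}\sum_iF(G,i)-\E F(\cT,o)|\le n^{-1/4}$ with probability at least $1-n^{-1/4}$.
\item Explore $G$ from vertex $1$ to depth $r=O(t)$, revealing the pairs with an endpoint at depth less than $r$. Up to total variation distance $o(1)$, the pair $(G,g)$ has the following law. The explored graph is $\cT$ cut at depth $r$, with its non-root vertices named uniformly at random. The other labels are independent with law $\pi$, and the unrevealed pairs are edges independently with probabilities $P_e$.
\end{enumerate}
\end{lem}

We use three facts about $\cT$. First, a rooted tree with $m$ edges has on average $d^m$ root-preserving embeddings in $\cT$. Second, for a function $F$ of the unlabelled tree and a path,
\begin{equation}\label{eq:spine}
\E\sum_{\gamma\text{ from }o,\ |\gamma|=s}F(\cT,\gamma)=d^s\,\E F(\cT_s,\gamma_s),
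\end{equation}
where $\cT_s$ is a path $\gamma_s$ of length $s$ with an independent copy of $\cT$ planted at each vertex. Third, given the unlabelled tree,
\begin{equation}\label{eq:corr}
\E\big[\zeta_k(g(u))\zeta_{k'}(g(u'))\big]=\ind\{k=k'\}(\mu_k/d)^{\dist(u,u')}.
\end{equation}
For $k\in\cK$, splitting according to the last common ancestor gives
\begin{equation}\label{eq:ks}
\mu_k^{2s}\le\E\sum_{u,u'\text{ at depth }s}(\mu_k/d)^{\dist(u,u')}=\sum_{j=0}^sd^{s-j}\mu_k^{2j}\lesssim\mu_k^{2s}.
\end{equation}
Together with Lemma~\ref{lem:local}(a), these facts show that whp, for $k,k'\in\cK$,
\begin{equation}\label{eq:gram}
\ip{\phi_k}{\psi_{k'}}=\ind\{k=k'\}+O(n^{-c}),\qquad \ip{\phi_k}{\phi_{k'}}=O(n^{-c})\ \ (k\ne k'),\qquad 1-o(1)\le\|\phi_k\|\lesssim1 .
\end{equation}
Since $\phi_1\ge0$, we also have $\|\phi_1\|_*=1+o(1)$.

\section{Analysis of the \texorpdfstring{$M$}{M}-matrix}\label{sec:M}
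From now on, estimates on $G$ are understood to hold whp.

\subsection{Decomposition of \texorpdfstring{$M$}{M}}
Put $L=\log(|C|/b)$. The nonzero entries and row sums of $C$ lie between $(\log n)^{-O(t)}$ and $\log n$, and $C$ has at least $cnd^t$ nonzero entries. Hence $L\sim\log n$, and every nonzero entry of $M$ is $(1+o(1))L$.

We can write $M=LM^{(0)}+M^{(1)}$, where $M^{(0)}$ indicates the support of $C$ and the rows of both matrices are determined by unlabelled balls of radius $O(t)$. So Lemma~\ref{lem:local}(a) applies to expressions linear in $M$, with $L$ treated as a constant. In particular, \eqref{eq:corr} gives
\begin{equation}\label{eq:orth}
\ip{\phi_1}{M\phi_k}=O(n^{-c})\qquad(k\in\cK,\ k\ge2).
\end{equation}

Let $\gamma$ be a non-backtracking walk from $i$ to $j$ with $1\le|\gamma|\le t$. Let $C(\gamma)$ be the contribution to $C_{ij}$ of the walks that reduce to $\gamma$ when backtracks are erased. Then $C(\gamma)>0$ exactly when $|\gamma|\in I$, where
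\[
I=\{t_L,\dots,t\}\ \text{ if }\alpha=0,\qquad I=\{s\ge1:\ s+2j\in[t_L,t]\text{ for some integer }j\ge0\}\ \text{ if }\alpha>0.
\]
For these walks define
\[
w(\gamma)=\log\frac{C(\gamma)}{|C_{i\star}|\,|C_{j\star}|},\qquad N_{ij}=\sum_{\gamma:i\to j,\ |\gamma|\in I}w(\gamma).
\]
We have $|w|\le\bar w$ for a deterministic $\bar w=O(t\log\log n)=o(L)$. The set $I$ is a progression of step one or two ending at $t$. So $m_k=\sum_{s\in I}\mu_k^s$ satisfies $|m_k|\asymp|\mu_k|^t$ for $k\in\cK$.

\begin{prop}\label{prop:M}
We have
\[
M=L\sum_{k\in\cK}m_k\phi_k\phi_k^T+N+R,\qquad \|R\|=\tO(L^2d^{t/2}),
\]
and $\|R\|_\flat\le L^{3/2+o(1)}d^{t/2}$ if $\tau<\infty$. Moreover,
\[
\|N\|\lesssim\bar wd^t+\tO(Ld^{t/2}),\qquad \|N\psi_k\|\lesssim\bar w|\mu_k|^t\quad(k\in\cK).
\]
\end{prop}
\begin{proof}
The matrix $M-L\sum_{s\in I}A^{(s)}-N$ has entries $O(tL)$, and it vanishes off the diagonal and the $t$-cyclic pairs. The bounds on $R$ follow from \eqref{eq:cyc} and Proposition~\ref{prop:low}. The bound on $\|N\|$ follows from $|N_{ij}|\le\bar w\sum_{s\in I}A^{(s)}_{ij}$. For the last bound, apply Lemma~\ref{lem:local}(a) to $\|N\psi_k\|^2$. The weights depend only on the unlabelled tree. By \eqref{eq:corr} and \eqref{eq:ks}, the paths of length $s$ from the root therefore contribute $O(\bar w|\mu_k|^s)$ in $L^2$. Sum over $s$.
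\end{proof}

When $\tau<\infty$, the definitions of $\tau_0$ and $\tau_1$ give
\begin{equation}\label{eq:scales}
(\mu/\sqrt d)^t=L^{\tau/\tau_0+o(1)}\ \ (\text{if }\mu^2>d),\qquad (d/\mu)^t=L^{\tau/\tau_1+o(1)},\qquad \ell=L^{o(1)}.
\end{equation}
When $\tau=\infty$, both $L$ and $\ell$ are $e^{o(t)}$. Let $e_1=\phi_1/\|\phi_1\|$, and let $Q$ be the orthogonal projection onto $\phi_1^\perp$.

\subsection{A criterion for detection}

\begin{lem}\label{lem:detect}
Suppose that $\tau>\tau_0$ and $\|QNQ\|=o(L\mu^t)$. Then one of $v_2,v_3$ is informative. If also $\tau<2\tau_1$, then $v_2$ is informative.
\end{lem}
\begin{proof}
Put $\Sigma=L\mu^t$, $\cK_*=\{k:|\mu_k|=\mu\}$ and $M_2=L\sum_{k\in\cK_*}m_k\phi_k\phi_k^T$. Since $\tau>\tau_0$, we have $\|R\|=o(\Sigma)$. By \eqref{eq:gram}, $QMQ=M_2+o(\Sigma)$.

The matrix $M-QMQ$ has rank at most two. Its nonzero eigenvalues are those of
\[
\begin{pmatrix}a_{11}&a_{12}\\a_{12}&0\end{pmatrix},\qquad a_{11}=\ip{e_1}{Me_1},\quad a_{12}=\|QMe_1\|.
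\]
If $\tau<2\tau_1$, Proposition~\ref{prop:M} gives $a_{11}\asymp Ld^t$ and $a_{12}\le L^{o(1)}d^t+o(\Sigma)$. The smaller eigenvalue then has modulus at most $a_{12}^2/a_{11}$, which is $o(\Sigma)$ by \eqref{eq:scales}. Thus
\[
M=M_1+M_2+o(\Sigma),\qquad \operatorname{rank}M_1\le\rho,
\]
with $\rho=1$ if $\tau<2\tau_1$ and $\rho=2$ otherwise. For $k\in\cK_*$, \eqref{eq:gram}, \eqref{eq:orth} and Proposition~\ref{prop:M} also give
\begin{equation}\label{eq:approx}
M\phi_k=Lm_k\|\phi_k\|^2\phi_k+o(\Sigma),\qquad M\psi_k=Lm_k\phi_k+o(\Sigma).
\end{equation}

Let $\eta$ be the maximum of $|\ip{v_j}{\phi_k}|$ over $j\le\rho+1$ and $k\in\cK_*$. We claim that $\eta\gtrsim1$. Suppose $\eta\le1/2$. Then $\phi_2$ has squared norm at least $1/4-o(1)$ on the remaining eigenvectors, so \eqref{eq:approx} forces $|\lambda_{\rho+1}|\gtrsim\Sigma$. Choose a unit vector $v$ in the span of $v_1,\dots,v_{\rho+1}$ with $M_1v=0$. Then $\Sigma\lesssim\|Mv\|\lesssim\eta\Sigma+o(\Sigma)$, which proves the claim.

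Take $j,k$ attaining $\eta$, and pair both identities in \eqref{eq:approx} with $v_j$. The first gives $|\lambda_j|\asymp\Sigma$, and the second then gives $|\ip{v_j}{\psi_k}|\gtrsim1$. So $v_j$ is informative. Finally, $j\neq1$ because $|\lambda_1|\ge\ip{\psi_1}{M\psi_1}\gtrsim Ld^t$.
\end{proof}

\subsection{A criterion for blindness}
To prove blindness, it suffices to show that
\begin{equation}\label{eq:fourier}
\frac1n\sum_i\xi_if\big(\sqrt n\,(Vz)_i\big)\to0\quad\text{in probability}
\end{equation}
for each fixed $z\in\R^D$, contrast $\xi$ and $f\in\{\cos,\sin\}$. Indeed, the embedded points have mean squared norm $D$, so the signed measures $n^{-1}\sum_i\xi_i\delta_{\sqrt nV_{i\star}}$ are tight, and \eqref{eq:fourier} says that their Fourier transforms tend to zero. Note that $Vz=My$ for some $y$ with $\|y\|\le\|z\|/|\lambda_D|$. Note also that \eqref{eq:fourier} is unaffected if $Vz$ changes by $o(1)$ in $\|\cdot\|_*$.

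\begin{lem}\label{lem:blind}
Suppose that $|\lambda_D|\ge1$, and that $|\ip x{My}|=o(|\lambda_D|)$ uniformly over flat $x\perp\phi_1$ and unit $y\perp\phi_1$. Then the embedding is blind.
\end{lem}
\begin{proof}
Write $Vz=My=MQy+c_1M\phi_1$. By duality,
\[
\min_{c_2}\|MQy-c_2\phi_1\|_*=\sup\{\ip x{MQy}:x\text{ flat},\ x\perp\phi_1\}=o(1).
\]
So we may replace $Vz$ by a linear combination of $\phi_1$, $M^{(0)}\phi_1$ and $M^{(1)}\phi_1$ with coefficients bounded by $n^{o(1)}$. After multiplication by $\sqrt n$, the entries of these three vectors are local functions of the unlabelled graph. For fixed coefficients, the summand in \eqref{eq:fourier} has mean zero on $\cT$, because the root label is independent of the unlabelled tree. Apply Lemma~\ref{lem:local}(a) and a union bound over a net of $n^{o(1)}$ coefficient triples.
\end{proof}

High-degree vertices give our first lower bound on $|\lambda_D|$.

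\begin{lem}\label{lem:hub}
If $\tau<\infty$, then $|\lambda_D|\ge L^{2-o(1)}d^{t/2}$ for every fixed $D$.
\end{lem}
\begin{proof}
Let $m=\lfloor\log n/(\log\log n)^2\rfloor$. A \emph{hub} is a vertex of degree $2m$ whose ball of radius $10t$ is a tree with at least $md^{t-2}$ vertices at depth $t-1$. The root of $\cT$ has degree $2m$ with probability $n^{-o(1)}$. Given this, it is a hub with probability $1-o(1)$, by Chebyshev's inequality. So $G$ has $n^{1-o(1)}$ hubs, and we can select $D$ of them at mutual distances above $10t$.

At each selected hub, take the $m$ branches with the most vertices at depth $t-1$, and use those vertices as columns. Use the other $m$ neighbors as rows. Each such row and column are at distance $t$, so the corresponding entry is $(1+o(1))L$. This gives a block-diagonal submatrix of $M$ with $D$ blocks, each of norm at least $cLmd^{t/2}$.
\end{proof}

\section{Analysis of spectral clustering for DeepWalk}\label{sec:dw}
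In this section $\alpha>0$, so that $|C_{i\star}|=\deg i$.

\subsection{Eigenvalues created by backtracking}

\begin{prop}\label{prop:comb}
If $\tau>0$, then $|\lambda_D|\ge d^te^{-\epsilon t}$ for every fixed $D$ and $\epsilon>0$.
\end{prop}
\begin{proof}
If $d^{t/2}\le\log n$, this follows from Lemma~\ref{lem:hub}. Passing to a subsequence, we may therefore assume that $\log n\le d^{t/2}$.

\emph{Step 1: Test vectors.} Fix an integer $q\ge0$, to be chosen in Step 2. Call a leaf $i_0$ an \emph{$a$-tip} if there is a path $(i_0,\dots,i_{a+1})$ in the graph such that each of $i_1,\dots,i_a$ has exactly $q$ further neighbors, all of them leaves. Let $u_a$ be the indicator vector of the $a$-tips. In $\cT_s$ with $s>a+1$, a given end of $\gamma_s$ is an $a$-tip with probability
\[
p_a=e^{-d}\big(e^{-d}(de^{-d})^q/q!\big)^a.
\]
Take $1\le a,a'\le\eta t$, where $\eta\le1/10$ is so small that $p_a\ge\max(d^{-t/9},e^{-\epsilon t/3})$ for large $n$. Pairs at distance at most $t/4$ contribute $O(Ld^{t/4})=O(d^{3t/4})$ to $u_a^TMu_{a'}/n$. By Lemma~\ref{lem:local}(a) and \eqref{eq:spine},
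\begin{equation}\label{eq:test}
\Gamma(a,a'):=\frac{u_a^TMu_{a'}}{np_ap_{a'}d^t}=\sum_{s\in I,\ s>t/4}d^{s-t}\big(L+\E_{a,a'}w(\gamma_s)\big)+o(1).
\end{equation}
Here $\E_{a,a'}$ conditions the two ends of $\gamma_s=(i_0,\dots,i_s)$ to be an $a$-tip and an $a'$-tip. The trees planted at $i_{a+1},\dots,i_{s-a'-1}$ remain independent copies of $\cT$.

\emph{Step 2: Summing over backtracks.} Suppose the walk has just stepped from $i_{k-1}$ to $i_k$. Let $x_k(j)\in[0,1]$ be the probability that it is at $i_k$ after $2j$ further steps without having visited $i_{k+1}$. For $k=s$, omit the last condition. Note that $x_k(0)=1$. Split a walk from $i_0$ to $i_s$ at its first visits to $i_1,\dots,i_s$. A first visit is never a backtrack, and both ends have degree one. Hence
\begin{equation}\label{eq:w}
w(\gamma_s)=\log p(\gamma_s)+\log\sum_{j=0}^{j_s}\omega_{s+2j}h_j,\qquad h_j=\sum_{j_1'+\dots+j_s'=j}\ \prod_{k=1}^sx_k(j_k'),
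\end{equation}
where $j_s=\lfloor(t-s)/2\rfloor$. Since $\log p(\gamma_s)$ is a sum over vertices, its mean is an affine function of $a+a'$.

We have $c^j\le x_1(j)\le h_j\le s^j$, the first bound coming from oscillation between $i_1$ and $i_0$. So the second logarithm in \eqref{eq:w} is $O((t-s+1)\log t)$. Its total contribution to \eqref{eq:test} from lengths with $t-s>\sqrt{\log t}$ is $o(1)$.

Suppose now that $t-s\le\sqrt{\log t}$. The number $x_k(1)$ depends only on the trees planted at $i_{k-1}$ and $i_k$. In the middle part of $\gamma_s$ it has a mean $\kappa>0$ that does not depend on $q$. In the two end parts, apart from $O(1)$ indices, it equals
\[
\kappa_q=\frac{\alpha^2}{(q+1+\alpha)^2}+\frac q{q+1+\alpha}.
\]
Since $\kappa_0<1=\lim_{q\to\infty}\kappa_q$, we can choose $q$ so that $\varrho:=\kappa_q/\kappa-1\ne0$. The sum $h_1=\sum_kx_k(1)$ has variance $O(t)$. With probability $1-O(t^{-1/3})$, therefore,
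\[
h_1=\kappa t\Big(1+\varrho\,\frac{a+a'}t\Big)\big(1+O(t^{-1/3})\big).
\]
Both $h_j$ and $h_1^j/j!$ are sums over the multisets of size $j$ in $[s]$. Their terms lie in $[0,1]$ and agree on multisets without repetition. Hence $|h_j-h_1^j/j!|\le s^{j-1}$. Also $\omega_{s+2j}\le(2j_s+1)\omega_{s+2j_s}$ for $j\le j_s$. On the event above, the sum over $j$ in \eqref{eq:w} is thus
\[
\omega_{s+2j_s}\frac{h_1^{j_s}}{j_s!}\big(1+O(t^{-1/2})\big).
\]
The complementary event contributes $o(1)$ to the mean of its logarithm, by the deterministic bound above. Substituting in \eqref{eq:test}, we obtain
\begin{equation}\label{eq:kernel}
\Gamma(a,a')=F(a)+F(a')+c_t\log\Big(1+\varrho\,\frac{a+a'}t\Big)+o(1)
\end{equation}
for some function $F$ depending on $n$. Here $c_t=\sum_{s\in I}d^{s-t}j_s$ is bounded, and $c_t\ge d^{-2}$ because $t-2\in I$.

\emph{Step 3: Rank.} For distinct $x\in(0,\eta)$, the functions $y\mapsto\log(1+\varrho(x+y))$ on $(0,\eta)$ are linearly independent, since their derivatives have distinct poles. We can therefore fix $D+2$ values of $x$ and $D+2$ values of $y$ for which the resulting square matrix is invertible. Take $a=\lfloor xt\rfloor$ and $a'=\lfloor yt\rfloor$. The terms involving $F$ in \eqref{eq:kernel} form a matrix of rank at most two, so the $D$th singular value of $(\Gamma(a,a'))$ is at least $c$. The vectors $u_a/(\sqrt n\,p_a)$ have norm at most $e^{\epsilon t/3}$. Hence $|\lambda_D|\gtrsim d^te^{-2\epsilon t/3}$.
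\end{proof}

\subsection{Averages over long paths do not see the labels}
The eigenvectors responsible for Proposition~\ref{prop:comb} have no explicit form. We therefore prove a bound that is uniform over all bounded input vectors.

\begin{prop}\label{prop:gibbs}
There is $\varepsilon_0>0$, depending only on the model, with the following property. Let $t\to\infty$, and let $H\in\R^{n\times2n}$ consist of two square blocks. Suppose the $(i,j)$ entry of each block has the form $\sum_\gamma h(\gamma)$, over paths in $G$ from $i$ to $j$ with $t/2\le|\gamma|\le2t$. Suppose also that $|h(\gamma)|\le e^{\varepsilon_0t}d^{-|\gamma|}$, and that $h(\gamma)$ is determined by the unlabelled neighborhood of $\gamma$ of radius $\varepsilon_0t$. Then, for each contrast $\xi$ and $1$-Lipschitz $f:\R\to[-1,1]$,
\[
\sup_{u\in[-1,1]^{2n}}\Big|\frac1n\sum_i\xi_if\big((Hu)_i\big)\Big|\to0\quad\text{in probability}.
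\]
\end{prop}

We replace the maximizer by a sample from a Gibbs measure, which is stable under small changes of the graph. This device comes from differential privacy and adaptive data analysis~\cite{MT,BNSSSU}.

\begin{proof}
Let $\Phi(u)=\sum_i\xi_if((Hu)_i)$. Since $\E|\Phi(0)|=o(n)$ and $f$ may be replaced by $-f$, it is enough to show that $\E\sup_u\Phi(u)\le o(n)$.

\emph{Step 1: Smoothing.} Put $\sigma=d^{t/8}$. Let $\nu$ be the probability measure on $\R^{2n}$ with density proportional to $\exp\{(t\Phi(u)-\|u\|^2/2)/\sigma^2\}$. Among probability measures $\nu'$, it maximizes
\[
\int\Phi\,d\nu'-\frac{\sigma^2}t\,\mathrm{KL}\big(\nu'\,\|\,\mathcal N(0,\sigma^2\mathrm{Id})\big).
\]
Comparing with $\nu'=\mathcal N(u,\sigma^2\mathrm{Id})$ gives, for every $u\in[-1,1]^{2n}$,
\[
\Phi(u)\le\int\Phi\,d\nu+\sum_i\min\big(2,\sigma\|H_{i\star}\|\big)+\frac nt .
\]
On $\cT$ we have $\E\|H_{o\star}\|^2\lesssim e^{2\varepsilon_0t}d^{-t/2}$. For small $\varepsilon_0$, it follows that $\sigma\|H_{1\star}\|\to0$ in probability. By exchangeability, it remains to prove that
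\begin{equation}\label{eq:goal}
\E[\xi_1\Psi]\to0,\qquad\text{where }\Psi=\int f\big((Hu)_1\big)\,d\nu(u).
\end{equation}

\emph{Step 2: Linear forms under $\nu$.} For a column $j$, let $c_j=e^{\varepsilon_0t}\sum_{s\le2t}d^{-s}Z_s(j)$, identifying the column with its vertex. Then $|\partial_j\Phi|\le c_j$. For $a\in\R^{2n}$, Gaussian integration by parts gives
\[
\int\ip au^2d\nu=\sigma^2\|a\|^2+t\int\ip au\ip a{\nabla\Phi}\,d\nu .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lin}
\int|\ip au|\,d\nu\le\sigma\|a\|+t\sum_j|a_j|c_j .
\end{equation}

\emph{Step 3: Resampling the label of vertex $1$.} Let $r=\lfloor t/16\rfloor$. We couple two samples $(G,g)$ and $(G',g')$ from the law in Lemma~\ref{lem:local}(b). They have the same explored tree and the same labels outside it. Their root labels are independent. Given the two labels of a parent, the two labels of each child are coupled maximally.

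Let $\cD$ be the set of vertices at depth $r$ where the labels differ. Since $\Pi$ has positive entries, there is $\vartheta<1$ such that, given the tree, each vertex at depth $r$ lies in $\cD$ with probability at most $\vartheta^r$. For unrevealed pairs that do not meet $\cD$, use the same edges in both graphs. Sample the remaining pairs independently. Then $(G',g')$ is independent of $g(1)$, so the corresponding quantity $\Psi'$ satisfies $\E[\xi_1\Psi']=0$.

Deleting the unrevealed edges at $\cD$ turns $G$ and $G'$ into the same graph. Define $H^-,\Phi^-,\nu^-,\Psi^-$ from this graph, with $\xi_i$ replaced by zero on the explored tree. We will show that $\Psi-\Psi^-\to0$ in probability. The same argument applies to $\Psi'-\Psi^-$, so this proves \eqref{eq:goal}.

\emph{Step 4: Stability.} Put $\delta=H-H^-$, and let $n_0$ be the size of the explored tree. Inequality \eqref{eq:lin} also holds for $\nu^-$, with the same $c_j$. Hence
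\begin{align}
|\Psi-\Psi^-|&\le\sigma\|\delta_{1\star}\|+t\sum_j|\delta_{1j}|c_j+2\,d_{\rm TV}(\nu,\nu^-),\label{eq:st1}\\
\mathrm{KL}(\nu\|\nu^-)+\mathrm{KL}(\nu^-\|\nu)&=\frac t{\sigma^2}\int(\Phi-\Phi^-)\,d(\nu-\nu^-)\le\frac{2t}{\sigma^2}\Big(n_0+\sum_{i,j}|\delta_{ij}|(\sigma+tc_j)\Big).\label{eq:st2}
\end{align}
The terms involving $\delta$ are determined by $\cD$ and the ball of radius $O(t)$ about vertex $1$. To show that they vanish in probability, we may compute on $\cT$. As in Step 1, $\sigma\|\delta_{1\star}\|\to0$.

A path $\gamma$ contributes to $\delta$ only if it is joined to $\cD$ by a path of length at most $\varepsilon_0t+1$, and it then contributes at most $2e^{\varepsilon_0t}d^{-|\gamma|}$. Thus $\sum_j|\delta_{1j}|c_j$ is bounded by a sum over three paths: $\gamma$ itself, a path counted by $c_j$, and the short path to $\cD$. When $\gamma$ need not start at the root, add a fourth path, of length $r$, from the root to $\cD$.

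In a tree these paths have $t^{O(1)}$ shapes. The mean number of copies of each shape is at most $d$ raised to the sum of the path lengths. Given the unlabelled tree, the specified vertex at depth $r$ lies in $\cD$ with probability at most $\vartheta^r$. Consequently
\[
\E\sum_j|\delta_{1j}|c_j\le t^{O(1)}(e^2d)^{\varepsilon_0t}\vartheta^r,\qquad \E\sum_{i,j}|\delta_{ij}|(1+c_j)\le t^{O(1)}(e^2d)^{\varepsilon_0t}d^r .
\]
Also $\E n_0\lesssim d^r$ and $d^r/\sigma\le d^{-t/16}$. For small $\varepsilon_0$, both the middle term of \eqref{eq:st1} and the right side of \eqref{eq:st2} tend to zero in probability. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dw}}
\emph{Part (a).} If $\tau_0<\tau<\tau_1$, then Proposition~\ref{prop:M} and \eqref{eq:scales} give $\|N\|=o(L\mu^t)$. Apply Lemma~\ref{lem:detect}.

\emph{Part (b) when $\tau<\tau_0$ and $\tau\le\tau_1$.} Here $d^t\le L^{1+o(1)}\mu^t$ and $\mu^t\le L^{1-c}d^{t/2}$. For flat $x\perp\phi_1$ and unit $y$,
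\[
|\ip x{My}|\lesssim L\mu^t+\|N\|+\|R\|_\flat\le L^{2-c}d^{t/2}.
\]
Lemmas~\ref{lem:blind} and~\ref{lem:hub} give blindness.

\emph{Part (b) when $\tau>\tau_1$.} Here $\ell=O(t)$ and $L\mu^t\le d^te^{-ct}$. Fix a small $\epsilon>0$. By Proposition~\ref{prop:comb}, $Vz=My$ with $\|y\|\lesssim1/|\lambda_D|\le d^{-t}e^{\epsilon t}$. We simplify $My$, allowing errors that are $o(1)$ in $\|\cdot\|_*$.

In Proposition~\ref{prop:M}, the terms with $k\ge2$ contribute $O(L\mu^t\|y\|)=o(1)$. Also $\|Ry\|_*\lesssim\|R\|_\flat/|\lambda_D|=o(1)$. This follows from Lemma~\ref{lem:hub} if $\tau<\infty$, and from the bound on $\|R\|$ if $\tau=\infty$. Walks that are not paths affect only $n^{o(1)}$ entries of $N$, so we may drop them. We can thus replace $Vz$ by $c_1\phi_1+Ny$ for some scalar $c_1$.

Let $Z=\sum_{s\le t}Z_s$. By Corollary~\ref{cor:mom}(a), $\sum_jZ(j)^4=\tO(nd^{4t})$. For every vector $y'$,
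\begin{equation}\label{eq:l1}
\|Ny'\|_*\le\bar w\,n^{-1/2}\sum_jZ(j)|y'_j| .
\end{equation}
We draw three consequences.
\begin{itemize}
\item We have $\|Ny\|_*=\tO(e^{\epsilon t})$. Since $\|Vz\|_*=O(1)$, it follows that $|c_1|\le e^{2\epsilon t}$.
\item At most $O(ne^{-8\epsilon t})$ coordinates of $y$ exceed $n^{-1/2}d^{-t}e^{5\epsilon t}$ in modulus. By \eqref{eq:l1} and H\"older's inequality, setting them to zero costs $\tO(e^{-\epsilon t})$. Call the resulting vector $y'$.
\item By the analogue of \eqref{eq:l1} for shorter paths, removing from $N$ the paths of length below $t-2\epsilon t/\log d$ also costs $\tO(e^{-\epsilon t})$. Call the resulting matrix $N'$.
\end{itemize}
In \eqref{eq:fourier} we may therefore replace $\sqrt n\,Vz$ by $Hu$, where
\[
H=\big(e^{5\epsilon t}d^{-t}N'\quad e^{2\epsilon t}d^{-2t}S_{2t}\big),\qquad u=\big(\sqrt n\,d^te^{-5\epsilon t}y',\ c_1e^{-2\epsilon t}\ind\big)\in[-1,1]^{2n}.
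\]
The weight $w(\gamma)$ is determined by the neighborhood of $\gamma$ of radius $(t-|\gamma|)/2+1$. Truncate it at $\pm\bar w$, which whp changes nothing. For small $\epsilon$, the matrix $H$ then satisfies the hypotheses of Proposition~\ref{prop:gibbs}, and \eqref{eq:fourier} follows. \qed

\section{Analysis of spectral clustering for node2vec}\label{sec:nb}
In this section $\alpha=0$. The weight of $\gamma=(i_0,\dots,i_s)$ is then a sum of terms that each involve at most one vertex:
\begin{equation}\label{eq:add}
w(\gamma)=\log\omega_s-\log|C_{i_0\star}|-\log|C_{i_s\star}|-\sum_{k=1}^{s-1}\log(\deg i_k-1).
\end{equation}

\subsection{Bound on the weighted part}

\begin{prop}\label{prop:add}
Uniformly over $x,y\perp\phi_1$ of norm at most one,
\[
|\ip x{Ny}|\le o(L\mu^t)+\tO(L^2d^{t/2}).
\]
If $\tau<\infty$ and $x$ is flat, the last term can be replaced by $L^{3/2+o(1)}d^{t/2}$.
\end{prop}
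\begin{proof}
By \eqref{eq:gram}, we can write $x=\sum_{k\in\cK}c_k\psi_k+x'$ with $x'\perp\phi_k$ for all $k\in\cK$, where $c_k=O(1)$ and $c_1=O(n^{-c})$. If $x$ is flat, then $x'$ is a bounded multiple of a flat vector. Decompose $y$ in the same way. By the bound on $\|N\psi_k\|$ in Proposition~\ref{prop:M}, it suffices to estimate $\ip{x'}{Ny'}$.

For a directed edge $e$, let $Y_a(e,j)$ count the non-backtracking walks of length $a$ that start with $e$ and end at $j$. Put $Y_0=0$. Let a function $W$ on the vertices act diagonally, with a directed edge receiving the value at its tail. Two non-backtracking walks from the same vertex join into one unless they have the same first edge. So the matrix that sums $W(i_a)$ over the non-backtracking walks $(i_0,\dots,i_{a+a'})$ with given endpoints is exactly
\begin{equation}\label{eq:join}
A^{(a)}WA^{(a')}-Y_a^TWY_{a'} .
\end{equation}
By \eqref{eq:add}, $N$ is a sum of $O(t^2)$ such matrices with $a+a'\le t$ and $\|W\|=\tO(1)$. Here we set $W=0$ at vertices where the logarithm is undefined, since no walk uses those values.

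Taking $W\equiv1$ and $a=a'$ in \eqref{eq:join} gives $Y_a^TY_a=(A^{(a)})^2-A^{(2a)}$. By Proposition~\ref{prop:low},
\[
A^{(a)}x'=R_ax',\qquad \|Y_ax'\|^2\le\|R_ax'\|^2+\|R_{2a}\|\,\|x'\|^2 .
\]
Thus $\|A^{(a)}x'\|$ and $\|Y_ax'\|$ are $\tO(Ld^{a/2})$, and the same holds for $y'$. In the flat case, the bounds for $x'$ improve to $L^{1/2+o(1)}d^{a/2}$. Inserting these bounds in \eqref{eq:join} proves both claims.
\end{proof}

\subsection{The extra eigenvalue}

\begin{lem}\label{lem:extra}
We have $\|QM\|\gtrsim d^t$.
\end{lem}
\begin{proof}
Let $q_j=e^{-d}d^j/j!$ and
\[
x_i=n^{-1/2}\Big(\frac2{q_1}\ind\{\deg i=1\}-\frac1{q_2}\ind\{\deg i=2\}\Big).
\]
Then $\|x\|=O(1)$. The mean size of a generation of $\cT$ is proportional to the root degree, so $\ip x{\phi_1}=O(n^{-c})$. It is therefore enough to show that $\ip x{M\psi_1}\gtrsim d^t$. By Lemma~\ref{lem:local}(a),
\[
\ip x{M\psi_1}=2\,\E\Big[\sum_jM_{oj}\Bigm|\deg o=1\Big]-\E\Big[\sum_jM_{oj}\Bigm|\deg o=2\Big]+o(1).
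\]
Take two independent branches at $o$. For $k=1,2$, let $U_k$ be the number of vertices of branch $k$ with depth in $[t_L,t]$, and let $C_k$ be the sum of $C_{oj}$ over those vertices. Attach branch $2$ to a root that has only branch $1$. For $j$ in branch $1$, this leaves $C_{oj}$ unchanged and does not decrease $|C_{j\star}|$. It raises $|C_{o\star}|$ from $C_1$ to $C_1+C_2$. If $C_2\ge C_1$, each of the $U_1$ corresponding entries $M_{oj}$ thus falls by at least $\log2$. By symmetry between the branches,
\[
\ip x{M\psi_1}\ge2\log2\cdot\E\big[U_1\ind\{C_2\ge C_1\}\big]-o(1).
\]
We have $\E U_1\asymp d^t$ and $\E U_1^2\lesssim d^{2t}$. By the Paley--Zygmund inequality, $U_1$ and $U_2$ both exceed half their mean with probability at least $c$. Given this event, $C_2\ge C_1$ with probability at least $1/2$, by symmetry. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nb}}
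\emph{Part (b).} If $\tau<\tau_0$, Propositions~\ref{prop:M} and~\ref{prop:add} give, for flat $x\perp\phi_1$ and unit $y\perp\phi_1$,
\[
|\ip x{My}|\lesssim L\mu^t+L^{3/2+o(1)}d^{t/2}\le L^{2-c}d^{t/2}.
\]
Apply Lemmas~\ref{lem:blind} and~\ref{lem:hub}.

\emph{Part (c).} By (b), we may assume that $\tau\ge\tau_0$. The same two propositions and \eqref{eq:scales}, or the remark following it if $\tau=\infty$, give
\[
\|QMQ\|\lesssim L\mu^t+\tO(L^2d^{t/2})=o(d^t/L),\qquad \|M\|\lesssim Ld^t .
\]
Since $\|QM\|\le\|QMe_1\|+\|QMQ\|$, Lemma~\ref{lem:extra} shows that $\|QMe_1\|\gtrsim d^t$. Compress $M$ to the span of $e_1$ and $QMe_1$. The determinant of this $2\times2$ compression has modulus at least
\[
\|QMe_1\|^2-\|M\|\,\|QMQ\|\gtrsim d^{2t}.
\]
Hence $|\lambda_2|\gtrsim d^{2t}/\|M\|\gtrsim d^t/L$. Lemma~\ref{lem:blind} applies with $D=2$.

\emph{Part (a).} If $\tau>\tau_0$, Proposition~\ref{prop:add} gives $\|QNQ\|=o(L\mu^t)$, so Lemma~\ref{lem:detect} applies. If also $\tau>2\tau_1$, then (c) shows that the correlation of $v_2$ with every contrast tends to zero. The informative vector is therefore $v_3$. \qed

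\appendix
\section{Local approximation by a branching process}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix a labelled rooted tree of depth $r=O(t)$ with degrees at most $\log n$. It has $n^{o(1)}$ vertices. Let $m$ of them have depth less than $r$. By Assumption~\ref{ass:deg}, a vertex outside the tree is adjacent to none of these $m$ vertices with probability $1-md/n+O(m^2/n^2)$, independently for different outside vertices. Multiply these probabilities by those of the labels, edges and non-edges of the tree, and by the number of ways to name its vertices. This shows that the exploration produces the tree with its probability under $\cT$, times $1+O(n^{-1+o(1)})$.

The same calculation applies to two disjoint trees rooted at vertices $1$ and $2$. Trees with degrees at most $\log n$ carry all but $n^{-\omega(1)}$ of the mass under $\cT$. So the two explorations are within total variation distance $n^{-1+o(1)}$ of two independent copies of $\cT$ cut at depth $r$. The mean square of the difference in (a) is therefore at most $n^{-1+o(1)}$, and Markov's inequality gives (a).

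Given the explored labelled tree, the outside labels are independent, and each has density $1+O(m/n)$ with respect to $\pi$. The $\chi^2$ divergence of their joint law from the product of copies of $\pi$ is $O(m^2/n)=o(1)$. Given all the labels, the unrevealed pairs are independent of the exploration. This proves (b).
\end{proof}

\end{document}
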